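\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Abar}{\bar{\mathcal{A}}}
\newcommand{\B}{\mathcal{B}}

\title{A Sharp Factor of Three Between Mean-Square and Almost-Sure Stability of Generic Lightly Damped Power Grids with Stochastic Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random variations of inertia enter the swing equation as multiplicative noise, and their effect is usually assessed by a mean-square test. For general linear systems this test can be infinitely conservative: the variance may diverge while almost every trajectory decays. In this paper, we determine how conservative it can be for a power grid. We consider the linearized swing equation with inertia fluctuations that are independent across buses and are either white or positive and rapidly switching. We work in the limit of light damping, on connected grids whose natural frequencies satisfy a generic non-resonance condition. Topology and bus parameters are otherwise arbitrary. If the noise variance exceeds three times the mean-square threshold, every nonzero initial deviation grows exponentially with probability one. The factor three is optimal, and it becomes two when damping is proportional to inertia. More generally, we find the exact range of the stability threshold of every moment, which bounds the tails of the state under persistent disturbances. For white noise, we also give bus-by-bus conditions that need no non-resonance and whose light-damping requirement is independent of the size of the grid.
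\end{abstract}

\section{Introduction}
The inertia of a power system used to be a slowly changing quantity set by its synchronous machines. As converter-interfaced generation grows, inertia becomes smaller and depends on the weather and on converter controls \cite{ulbig}. A fluctuation of inertia differs from a fluctuation of load because it multiplies the state. It can therefore feed energy into electromechanical oscillations, and an operator needs to know how much fluctuation a given grid tolerates.

With constant inertia, the response to disturbances is commonly measured by the $\mathcal{H}_2$ norm \cite{tegling,poolla}. Guo and Summers \cite{guo} extended this analysis by modelling inverse inertia as white noise, and showed that the second moment can diverge although the mean is stable. Mean-square stability has exact tests for general networks \cite{bamieh} and remains in use as a diagnostic for stochastic grid models \cite{almada}. On the deterministic side, Kasis, Timotheou and Polycarpou \cite{kasis} guarantee stability by limiting the growth rate of inertia and construct destabilizing inertia trajectories. Chikmagalur and Bamieh \cite{chikmagalur} study networks under periodic parametric forcing.

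A second moment, however, can be dominated by very rare trajectories \cite{khasminskii,arnold}. The scalar equation $dz=-z\,dt+\sigma z\,dW$ is mean-square unstable for $\sigma^2>2$, yet its solutions decay almost surely for every $\sigma$. Oscillators behave better. For one lightly damped oscillator, the almost-sure threshold on the noise variance is twice the mean-square threshold, and the threshold of the $q$th moment is $4/(q+2)$ times it \cite{apw,km}. For several modes, stochastic averaging gives conditions on the low moments \cite{as}, and the almost-sure exponent has been computed for two modes \cite{ax}. With more modes, that exponent depends on a stationary law for which no general formula is available.

These works leave open whether the instability found in \cite{guo} is one that a heterogeneous grid would actually exhibit. To our knowledge, no bound on the ratio of the two thresholds was known for such networks.

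In this paper, we answer the question for lightly damped grids with fast, independent inertia fluctuations. Let $\rho$ denote the noise variance divided by its mean-square threshold. Our contributions are the following.
\begin{itemize}
\item For every grid with non-resonant, irreducibly coupled modes, $\rho>3$ implies almost-sure exponential instability once the damping is light enough. The constant $3$ cannot be lowered, even for two generators. In particular, the single-oscillator value $2$ is not valid for networks.

\item In the same setting, we find the exact range of the threshold of the $q$th moment for every real $q>0$. For $q>2$ the extremal grid is a single machine. For $q<2$ it is a heavy machine coupled to a light one.

\item For white noise, we give local conditions that allow resonances and hold uniformly in the number of buses. When the inertias and the local noise indices are equal, the two thresholds differ by a factor of less than $2.35$ on every topology.
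\end{itemize}
The averaging step is classical. The main new ingredient is a reduction of all these stability questions to a sharp inequality on how far the spectral radius of a nonnegative positive semidefinite matrix can move when one entry in each row is rescaled.

Section II describes the model. Section III states the stability conditions and their consequences for performance. Section IV presents the extremal grids, and Section V concludes. The longer proofs are in the Appendix.

\section{Problem formulation}

\subsection{System modelling}
Consider a connected, lossless, Kron-reduced network with generator buses $1,\ldots,N$ and a grounded bus $0$. Its grounded susceptance Laplacian $L$ is symmetric positive definite. Bus $i$ has angle deviation $\theta_i$, frequency deviation $\omega_i$, nominal inertia $M_i>0$ and damping $\varepsilon\beta_i\geq0$. The parameter $\varepsilon>0$ sets the overall level of damping. We write $M=\diag\{M_i\}$ and $z=(\theta,\omega)$.

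\subsection{Frequency dynamics with stochastic inertia}
Following \cite{guo}, we perturb the inverse inertia in the linearized swing equation:
\begin{equation}\label{swing}
\dot\theta_i=\omega_i,\qquad
\dot\omega_i=-\frac{1+\delta_i(t)}{M_i}\big((L\theta)_i+\varepsilon\beta_i\omega_i\big).
\end{equation}
The processes $\delta_1,\ldots,\delta_N$ are independent. We treat two models for them.

\subsubsection{White noise} Here $\delta_i\,dt=\sqrt{\varepsilon}\,\sigma_i\,dW_i$ in the It\^o sense, with standard Wiener processes $W_i$. This is the model of \cite{guo} with $\hat\sigma_i^2=\varepsilon\sigma_i^2/M_i^2$.

\subsubsection{Positive switching inertia} Here $\delta_i(t)=Y_i(t/\varepsilon)$, where $Y_i$ is an irreducible continuous-time Markov chain on a finite subset of $(-1,\infty)$ with stationary mean zero. The inertia $M_i/(1+\delta_i)$ is positive and bounded, and its variations need not be small. We set
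\begin{equation*}
\sigma_i^2=2\int_0^\infty\E[Y_i(0)Y_i(t)]\,dt,
\end{equation*}
computed in stationarity.

In both models, noise and damping act on the same time scale $1/\varepsilon$. This is the scaling under which a lightly damped grid stays near its stability boundary.

\textbf{Definition 1: [Moment and almost-sure stability].} For $q>0$, the system \eqref{swing} is \emph{$q$-stable} if $\E|z(t)|^q\leq c'e^{-ct}|z(0)|^q$, and \emph{$q$-unstable} if $\E|z(t)|^q\geq c'e^{ct}|z(0)|^q$, for some $c,c'>0$ and all initial conditions. It is \emph{$0$-stable} (\emph{$0$-unstable}) if, from every $z(0)\neq0$, the solution decays (grows) exponentially with probability one.

Mean-square stability is the case $q=2$.

\section{Stability margins}

\subsection{Modal reduction}
Let $K=M^{-1/2}LM^{-1/2}$ have eigenvalues $\nu_k^2$, with $\nu_k>0$, and orthonormal eigenvectors $u_k=(u_{ik})_i$. Define the modal damping rates and the \emph{pumping matrix} by
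\begin{equation}\label{C}
\gamma_k=\sum_i\frac{\beta_i}{M_i}u_{ik}^2,\quad
C_{kl}=\frac{\nu_k\nu_l}{2\sqrt{\gamma_k\gamma_l}}\sum_i\sigma_i^2u_{ik}^2u_{il}^2.
\end{equation}
The matrix $C$ has nonnegative entries. It is also positive semidefinite, being a sum of one rank-one term for each bus. Our stability index is its spectral radius
\begin{equation*}
\rho=\spr(C).
\end{equation*}
Multiplying all noise variances by a constant multiplies $\rho$ by that constant.

\textbf{Assumption 1: [Generic grid].} All $\gamma_k$ are positive and $C$ is irreducible. A sum $\pm\nu_j\pm\nu_k\pm\nu_l\pm\nu_n$, in which indices may repeat, vanishes only if its terms cancel in pairs with equal indices.

\textbf{Remark 1: [Scope of the assumption].} Suppose that all $\beta_i,\sigma_i>0$ and that the generator buses form a connected graph. Then $C$ is irreducible, since otherwise the modes would split into two groups with disjoint supports and $K$ would be block diagonal. For any $L$, the frequency condition holds for almost every choice of inertias. Indeed, the product of all non-cancelling sums is a symmetric polynomial in the $\nu_k^2$, hence a polynomial in the $1/M_i$. It is nonzero for widely separated inertias, because successive frequencies then differ by a factor larger than three.

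We describe the state by the scaled modal energies
\begin{equation*}
x_k=\nu_k\sqrt{\gamma_k}\,\big[\nu_k^2(u_k^\intercal M^{1/2}\theta)^2+(u_k^\intercal M^{1/2}\omega)^2\big].
\end{equation*}
Let $\tilde C$ be $C$ with its diagonal halved. The averaged generator is
\begin{equation}\label{Abar}
\Abar=\sum_k\gamma_k\Big[\big((Cx)_k-x_k\big)\partial_k+x_k(\tilde Cx)_k\,\partial_k^2\Big].
\end{equation}
The next lemma is an instance of the perturbed Lyapunov function method of Blankenship and Papanicolaou \cite{bp}.

\textbf{Lemma 1: [Averaging].} Let Assumption 1 hold. Let $f$ be smooth, positive and homogeneous of degree $m\neq0$ on $[0,\infty)^N\setminus\{0\}$. In both noise models and for all sufficiently small $\varepsilon$:
\begin{enumerate}
\item if $m>0$ and $\Abar f<0$ everywhere, then \eqref{swing} is $q$-stable for $0\leq q\leq2m$;
\item if $m>0$ and $\Abar f>0$ everywhere, then \eqref{swing} is $q$-unstable for $q\geq2m$;
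\item if $m<0$ and $\Abar f<0$ everywhere, then \eqref{swing} is $0$-unstable.
\end{enumerate}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Stability conditions and performance}
Define
\begin{equation}\label{h}
h(q)=\begin{cases}
\dfrac{3-\sqrt{q/2}}{1+\sqrt{q/2}}, & 0\leq q\leq2,\\[3mm]
\dfrac{4}{q+2}, & q\geq2.
\end{cases}
\end{equation}
This function decreases from $h(0)=3$ through $h(2)=1$.

\textbf{Theorem 1: [Thresholds of all moments].} Let Assumption 1 hold and let $q\geq0$. In both noise models there is $\varepsilon_0>0$, depending on the grid, the noise and $q$, such that for $0<\varepsilon<\varepsilon_0$:
\begin{enumerate}
\item the system \eqref{swing} is $q$-stable if $\rho<\min\{1,h(q)\}$;
\item the system \eqref{swing} is $q$-unstable if $\rho>\max\{1,h(q)\}$.
\end{enumerate}
In particular, the mean-square threshold is $\rho=1$, and $\rho>3$ implies almost-sure exponential growth. If $\beta_i/M_i$ is the same at all buses, then $h(q)$ may be replaced by $4/(q+2)$ for every $q\geq0$.

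\begin{proof}
See the Appendix.
\end{proof}

Section IV shows that all these bounds are sharp. They come from a matrix inequality. For a map $\tau$ of $\{1,\ldots,N\}$ into itself, let $E^\tau$ have the entry $\tilde C_{l,\tau(l)}$ in position $(l,\tau(l))$ for each $l$, and zeros elsewhere.

\textbf{Lemma 2: [Rescaling one entry in each row].} Let $C$ be any symmetric positive semidefinite matrix with nonnegative entries. For $m\geq0$, put $C^\tau=C+(m-1)E^\tau$. Then, for every $\tau$,
\begin{align*}
\spr(C^\tau)&\geq\spr(C)/h(2m)\quad\text{if } 0\leq m\leq1,\\
\spr(C^\tau)&\leq\spr(C)/h(2m)\quad\text{if } m\geq1.
\end{align*}

\begin{proof}
See the Appendix.
\end{proof}

We now add persistent disturbances, in the form of independent white noises of fixed positive intensity in the equations for the $\omega_i$. Measured grid frequencies have non-Gaussian tails \cite{schafer}. The next result bounds the tails that inertia noise can produce in terms of $\rho$ alone.

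\textbf{Corollary 1: [Tails under persistent disturbances].} Let Assumption 1 hold, fix $q$, and let $\varepsilon$ be sufficiently small.
\begin{enumerate}
\item If $2<q<4/\rho-2$, then $\sup_t\E|z(t)|^q<\infty$ from every initial state.
\item If $1<\rho\leq3$ and $q>2\big(\frac{3-\rho}{1+\rho}\big)^2$, then no stationary distribution has a finite $q$th moment.
\item If $\rho>3$, then there is no stationary distribution.
\end{enumerate}

\begin{proof}
In case 1, $\rho<h(q)$. The proofs of Theorem 1 and Lemma 1 give a positive function $U$, homogeneous of degree $q$ in $z$, with $\A U\leq-cU$, where $\A$ is the generator of \eqref{swing}. The disturbances add $O(|z|^{q-2})$ to $\A U$. Hence $\frac{d}{dt}\E U\leq-\frac c2\E U+c'$, which gives the bound.

In the other cases, the undisturbed system is $q$-unstable or $0$-unstable by Theorem 1. A stationary law has no atoms, because $z(1)$ is Gaussian with nonzero covariance given $z(0)$ and the inertia path. Take two stationary solutions that are driven by the same inertia and disturbances, and whose initial states are independent given the initial inertia. Their difference is almost surely a nonzero solution of \eqref{swing}. Its growth contradicts the boundedness of its $q$th moment in case 2, and its tightness in case 3.
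\end{proof}

\textbf{Corollary 2: [Nonlinear power flow].} Replace $(L\theta)_i$ in \eqref{swing} by the sinusoidal power mismatch, and let $L$ be its Jacobian at an equilibrium whose line angles are smaller than $\pi/2$. Suppose that Assumption 1 holds, $\rho>3$ and $\varepsilon$ is sufficiently small. Then there is a ball around the equilibrium that every other solution starting in it leaves with probability one. The exit time has a finite exponential moment.

\begin{proof}
The same proofs give a positive $U$, homogeneous of negative degree, with $\A U\leq-cU$. The nonlinear terms change $\A U$ by $O(|z|)U$. So $e^{ct/2}U$ is a supermartingale up to the exit time $T$ from a small ball. Since $U$ is bounded away from zero in that ball, $\E e^{cT/2}<\infty$.
\end{proof}

\subsection{Local conditions independent of grid size}
The number $\varepsilon_0$ in Theorem 1 depends on how nearly resonant the frequencies are, so it can be very small in a large grid. We therefore complement the theorem with a local result. Suppose that all $\beta_i>0$, let $e_i$ be the coordinate vectors, and define
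\begin{gather*}
r_i=\frac{\sigma_i^2L_{ii}}{2\beta_i},\qquad
\zeta=\max_i\frac{\varepsilon\beta_i}{\sqrt{M_iL_{ii}}},\\
k_i=\frac{|Ke_i|}{K_{ii}},\qquad
\vartheta_i=\frac{1+k_i}{7+k_i}.
\end{gather*}
Here $r_i$ is a local noise index and $\zeta$ is twice the largest local damping ratio. Applying $C$ to the positive vector $(\nu_k\sqrt{\gamma_k})_k$ shows that $\min_ir_i\leq\rho\leq\max_ir_i$.

\textbf{Theorem 2: [Bus-by-bus conditions].} Consider the white-noise model, without Assumption 1. Given $q\geq2$, $R\geq1$ and $0<\kappa<1$, there is $\zeta_0>0$, depending only on these three numbers, such that every grid with $\zeta\leq\zeta_0$ is
\begin{enumerate}
\item $q$-stable if $r_i\big(1+(q-2)\vartheta_i\big)\leq1-\kappa$ for all $i$;
\item $0$-unstable if $r_i\leq R$ and $r_i(1-2\vartheta_i)\geq1+\kappa$ for all $i$.
\end{enumerate}

\begin{proof}
See the Appendix.
\end{proof}

A single machine has $k_i=1$, and both conditions are then sharp. With equal inertias, diagonal dominance of $L$ gives $k_i\leq\sqrt2$, so that
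\begin{equation*}
\frac1{1-2\vartheta_i}\leq\frac{7+\sqrt2}{5-\sqrt2}<2.35
\end{equation*}
for every topology and all line weights.

\textbf{Remark 2: [Independent and common noise].} The closed-form condition in \cite{guo} involves $\lambda_{\max}(L)$. Its derivation replaces the diagonal part of a Gramian block by the whole block, which is exact when a single noise drives all buses. We do not use that formula. For independent noises, the light-damping threshold is $\rho=1$.

\section{Extremal grids}

\textbf{Theorem 3: [Sharpness].} Let $q\geq0$ with $q\neq2$. In both noise models, among grids satisfying Assumption 1:
\begin{enumerate}
\item there are grids with $\rho$ arbitrarily close to $\max\{1,h(q)\}$ that are $q$-stable for all small $\varepsilon$;
\item there are grids with $\rho$ arbitrarily close to $\min\{1,h(q)\}$ that are $q$-unstable for all small $\varepsilon$.
\end{enumerate}
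The endpoint $h(q)$ requires only two generators if $q<2$, and one if $q>2$.

\begin{proof}
See the Appendix.
\end{proof}

Table \ref{tab} lists some values of the two endpoints, together with the threshold of a single machine.

\begin{table}[htbp]
\centering
\caption{Thresholds on $\rho$ in the light-damping limit}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$q$ & $0$ & $1/2$ & $2$ & $4$ & $6$\\
\hline
infimum over grids & $1$ & $1$ & $1$ & $2/3$ & $1/2$\\
\hline
single machine & $2$ & $8/5$ & $1$ & $2/3$ & $1/2$\\
\hline
supremum over grids & $3$ & $5/3$ & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

The endpoint $1$ is approached when the noise spreads its energy evenly over many modes. The total energy then fluctuates little, and the mean-square test predicts the behavior of individual trajectories.

The endpoint $3$ is approached by a heavy machine with noisy inertia, coupled to a light machine with almost no damping. One mode of this grid is damped much more slowly than the other. The slow mode tolerates a self-pumping $C_{11}$ of nearly $2$, as a single machine does. The fast mode tolerates $C_{22}$ of nearly $1$ and returns its energy to the slow mode with a random phase. In the limit, this raises the mean of the slow energy but not the mean of its logarithm. The index $\rho=C_{11}+C_{22}$ counts both contributions.

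\section{Conclusion and outlooks}
For generic lightly damped grids with fast, independent inertia fluctuations, the mean-square test underestimates the tolerable noise variance by a factor of at most three, and this factor is optimal. The same index $\rho$ confines the threshold of every other moment to an interval whose endpoints we have determined.

Three questions remain open: 1) whether a universal factor holds in the presence of resonances and uniformly in $N$, where Theorem 2 applies only under its local hypotheses; 2) how the margins change when the fluctuations are spatially correlated, in which case the pumping matrix need not be positive semidefinite; and 3) how to place damping so as to maximize the almost-sure margin.

\section*{Appendix}

\begin{proof}
(of Lemma 1). Put $y=M^{1/2}\theta$, $v=M^{1/2}\omega$ and $\hat v_k=u_k^\intercal v$. Let $\xi_k=\nu_ku_k^\intercal y+\mathbf{j}\hat v_k$ and $c_k=\nu_k\sqrt{\gamma_k}$, so that $x_k=c_k|\xi_k|^2$. Define
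\begin{gather*}
\A_0=v\cdot\nabla_y-Ky\cdot\nabla_v,\qquad X_i=-(Ky)_i\,\partial_{v_i},\\
\A_1=\sum_i\Big(\frac{\sigma_i^2}2X_i^2-\frac{\beta_i}{M_i}v_i\partial_{v_i}\Big).
\end{gather*}
We have $\A_0\xi_k=-\mathbf{j}\nu_k\xi_k$, and so $\A_0f=0$. The chain rule gives $\A_1f=\sum_kP_k\partial_kf+\sum_{k,l}P_{kl}\partial_k\partial_lf$, where
\begin{align*}
P_k&=c_k\sum_i\Big(\sigma_i^2(Ky)_i^2u_{ik}^2-\frac{2\beta_i}{M_i}v_iu_{ik}\hat v_k\Big),\\
P_{kl}&=2c_kc_l\,\hat v_k\hat v_l\sum_i\sigma_i^2(Ky)_i^2u_{ik}u_{il}.
\end{align*}
Let a bar denote the average over independent uniform phases of the $\xi_k$. We use $(Ky)_i=\sum_l\nu_lu_{il}\operatorname{Re}\xi_l$ and the means $1/2$ of $\cos^2$ and $1/8$ of $\cos^2\sin^2$. This gives
\begin{equation*}
\bar P_k=\gamma_k\big((Cx)_k-x_k\big),\qquad \bar P_{kk}=\gamma_kx_k(\tilde Cx)_k.
\end{equation*}
For $k\neq l$ we have $\bar P_{kl}=0$, since $P_{kl}$ is odd in $\hat v_k$.

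Each difference $P-\bar P$ is a combination of phase-dependent monomials of degree two or four in the $\xi_k$ and their conjugates. By Assumption 1, these monomials are eigenfunctions of $\A_0$ with nonzero eigenvalues. Dividing each by minus its eigenvalue, we obtain a real function $\psi$, smooth for $z\neq0$ and homogeneous of degree $2m$ in $z$, such that
\begin{equation}\label{corr}
\A_0\psi+\A_1f=\Abar f.
\end{equation}

In the white-noise model, the generator is $\A=\A_0+\varepsilon\A_1+O(\varepsilon^2)$, and all its terms preserve the degree of homogeneity. Thus $U=f+\varepsilon\psi$ satisfies
\begin{equation}\label{AU}
\A U=\varepsilon\Abar f+O(\varepsilon^2)|z|^{2m}.
\end{equation}

In the switching model, $\A=\varepsilon^{-1}\mathcal{G}+\A_0+\mathcal{X}+\varepsilon\mathcal{D}$. Here $\mathcal{G}$ generates the joint chain, $\mathcal{X}=\sum_iY_iX_i$, and $\mathcal{D}=-\sum_i(1+Y_i)(\beta_i/M_i)v_i\partial_{v_i}$. Let $\chi_i(Y_i)$ be the mean-zero solution of $\mathcal{G}\chi_i=-Y_i$. The stationary mean of $Y_i\chi_j$ is $\sigma_i^2/2$ for $i=j$ and zero otherwise. The function $f_1=\psi+\sum_i\chi_iX_if$ satisfies $\mathcal{G}f_1+\mathcal{X}f=0$. By \eqref{corr}, the stationary mean of $(\A_0+\mathcal{X})f_1+\mathcal{D}f$ is $\Abar f$. We can therefore solve
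\begin{equation*}
\mathcal{G}f_2=\Abar f-(\A_0+\mathcal{X})f_1-\mathcal{D}f
\end{equation*}
with $f_2$ smooth and homogeneous of degree $2m$ in $z$. Then $U=f+\varepsilon f_1+\varepsilon^2f_2$ satisfies \eqref{AU}.

For small $\varepsilon$, compactness of the unit sphere shows that $U$ is comparable to $|z|^{2m}$. It also shows that $\A U\leq-c\varepsilon U$ or $\A U\geq c\varepsilon U$, according to the sign of $\Abar f$. Nonzero solutions of the linear equation never reach zero, and all their positive and negative moments are bounded on finite time intervals. Dynkin's formula and Jensen's inequality now give the moment statements. If $\A U\leq-c\varepsilon U$, then $e^{c\varepsilon t}U$ is a nonnegative supermartingale, and so it is almost surely bounded. This gives exponential decay of $|z|$ for $m>0$, and exponential growth for $m<0$.
\end{proof}

\begin{proof}
(of Lemma 2). \emph{Step 1: a partition.} Each component of the graph with arrows $l\to\tau(l)$ contains exactly one cycle. We split the indices into two sets $I$ and $J$ as follows. Put all fixed points and both ends of every cycle of length two in $I$. Along a longer cycle, alternate between $I$ and $J$; if the length is odd, let exactly one adjacent pair lie in $I$. Put every remaining $l$ in the set that does not contain $\tau(l)$.

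Call a pair $\{l,\tau(l)\}$ of distinct indices \emph{special} if both lie in the same set. Special pairs lie in $I$, are disjoint, and contain no fixed point. A pair with one index in each set carries at most one arrow.

\emph{Step 2: the case $m\geq1$.} We claim that $y^\intercal E^\tau y\leq\frac12y^\intercal Cy$ for $y\geq0$. A fixed point contributes half of its diagonal term. An arrow between $I$ and $J$ contributes one of the two equal off-diagonal terms of its pair. A special pair contributes at most
\begin{equation*}
2C_{kl}y_ky_l\leq\tfrac12\big(C_{kk}y_k^2+2C_{kl}y_ky_l+C_{ll}y_l^2\big),
\end{equation*}
because $C$ is positive semidefinite. No term of $y^\intercal Cy$ is used twice, so the claim holds. Taking for $y$ a nonnegative Perron vector of $C^\tau$ gives $\spr(C^\tau)\leq\frac{1+m}2\spr(C)$.

\emph{Step 3: symmetrization for $m\leq1$.} Put $s=\sqrt m$ and $\alpha=(1+m)/2$. Let $Q_{kl}=(C^\tau_{kl}C^\tau_{lk})^{1/2}$. We use the standard bound $\lambda_{\max}(Q)\leq\spr(C^\tau)$ \cite{kingman}. To verify it, take $\lambda>\spr(C^\tau)$ and $w>0$ with $C^\tau w\leq\lambda w$. The arithmetic-geometric mean inequality gives
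\begin{equation*}
y^\intercal Qy\leq\sum_{k,l}C^\tau_{kl}\frac{w_l}{w_k}y_k^2\leq\lambda|y|^2.
\end{equation*}

Let $S$ have entries $\alpha$ on $I\times I$, entries $1$ on $J\times J$, and entries $s$ elsewhere. It is positive semidefinite because $\alpha\geq s^2$. Write $\circ$ for the entrywise product. By Step 1, the entries of $Q-S\circ C$ are nonnegative, except possibly the off-diagonal entries of special pairs. On such a pair, the $2\times2$ block is entrywise at least
\begin{equation*}
(1-\alpha)\begin{bmatrix}C_{kk}&-C_{kl}\\-C_{kl}&C_{ll}\end{bmatrix},
\end{equation*}
since $Q_{kl}\geq mC_{kl}$ and $m-\alpha=-(1-\alpha)$. This last matrix is positive semidefinite. Hence $y^\intercal Qy\geq y^\intercal(S\circ C)y$ for all $y\geq0$.

\emph{Step 4: reduction to two modes.} Let $\rho=\spr(C)$, and let $v\geq0$ be a unit Perron vector of $C$. Then $C\succeq\rho vv^\intercal$, so the Schur product theorem gives $S\circ C\succeq\rho\,S\circ vv^\intercal$. The matrix on the right has nonnegative entries, so its top eigenvector can be taken nonnegative. With $a=\rho|v_I|^2$ and $b=\rho|v_J|^2$, it follows that
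\begin{equation*}
\spr(C^\tau)\geq\lambda_{\max}\begin{bmatrix}\alpha a&s\sqrt{ab}\\ s\sqrt{ab}&b\end{bmatrix},\qquad a+b=\rho.
\end{equation*}
By scaling, it suffices to prove that $a+b\leq h(2m)$ whenever this eigenvalue is less than $1$. In that case
\begin{equation}\label{two}
b<1,\qquad \alpha a+\frac{mab}{1-b}<1.
\end{equation}
So $a<(1-b)/Z$, where $Z=\alpha(1-b)+mb>0$. Expanding both sides verifies the identity
\begin{equation}\label{square}
\frac{3-s}{1+s}-b-\frac{1-b}Z=\frac{1-s^2}{2Z}\Big(b-\frac{1-s}{1+s}\Big)^2.
\end{equation}
The right side is nonnegative, which proves the lemma.
\end{proof}

\begin{proof}
(of Theorem 1). \emph{Step 1: test functions.} For $w>0$, let $F=\sum_kw_kx_k/\gamma_k$ and $\pi_k=w_kx_k/(\gamma_kF)$. Then $\pi$ ranges over the probability simplex. By \eqref{Abar} and the symmetry of $C$, we have $\Abar F^m=mF^mH_m(\pi)$, where
\begin{equation}\label{H}
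H_m=\sum_l\gamma_l\pi_l\Big[\sum_k\big(C_{lk}+(m-1)\pi_k\tilde C_{lk}\big)\frac{w_k}{w_l}-1\Big].
\end{equation}
Put $m=q/2$. For $q>0$, Lemma 1 shows that $H_m<0$ on the simplex implies $q$-stability, and that $H_m>0$ implies $q$-instability. The second implication also holds for $q=0$. Indeed, $H_0>0$ implies $H_{m'}>0$ for some $m'<0$, and then $\Abar F^{m'}<0$.

Since $\sum_k\pi_k=1$, the $l$th bracket in \eqref{H} is a convex combination of the numbers
\begin{equation}\label{rows}
(C^\tau w)_l/w_l-1
\end{equation}
as $\tau$ varies.

\emph{Step 2: the endpoint $1$.} Let $w$ be the positive Perron vector of $C$. Then $H_1=(\rho-1)\sum_l\gamma_l\pi_l$. Lemma 1 gives statement 1 for $q\leq2$ and statement 2 for $q\geq2$.

\emph{Step 3: common weights.} We use a standard property of matrix families whose rows are chosen independently \cite{np}. For $\kappa>0$, let $T^\tau=C^\tau+\kappa\mathbf{1}\mathbf{1}^\intercal$. Consider the componentwise maximum $w\mapsto\max_\tau T^\tau w$, normalized to have sum one. By Brouwer's theorem it has a fixed point on the simplex, so $\max_\tau T^\tau w=\lambda w$ with $w>0$. A single $\tau$ attains the maximum in every row. Therefore $\lambda=\spr(T^\tau)$ for that $\tau$. The same argument applies to the minimum.

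\emph{Step 4: stability for $q>2$.} If $\rho<h(q)$, Lemma 2 gives $\spr(C^\tau)<1$ for every $\tau$. For small $\kappa$, Step 3 with the maximum yields $w>0$ with $C^\tau w<w$ for all $\tau$. All the numbers \eqref{rows} are then negative, and so $H_m<0$.

\emph{Step 5: instability for $q<2$.} Suppose that $\lambda_0=\rho/h(q)>1$. Lemma 2 gives $\spr(T^\tau)\geq\lambda_0$ for every $\tau$. Apply Step 3 with the minimum, and let $\kappa\to0$ along a subsequence. We obtain a nonzero $w\geq0$ with $C^\tau w\geq\lambda_0w$ for all $\tau$.

It remains to make $w$ positive. Let $\Sigma$ be its support. For $l\notin\Sigma$, replace $w_l$ by $\eta^{n(l)}$, where $\eta>0$ is small and $n(l)$ is the distance from $l$ to $\Sigma$ in the graph of $C$. This distance is finite by irreducibility.

For $l\in\Sigma$, the bracket in \eqref{H} is at least $\lambda_0-1$, because we have only increased the other weights. For $l\notin\Sigma$, every term of the inner sum is nonnegative. We keep the term of a neighbor $k$ that is closer to $\Sigma$. For this neighbor,
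\begin{equation*}
1+(m-1)\pi_k\geq1-\pi_k\geq\pi_l,
\end{equation*}
and $w_k/w_l$ is at least a constant times $1/\eta$. Hence there are $c_0,c_1,c_2>0$, independent of $\eta$, with
\begin{equation*}
H_m\geq c_0+\sum_{l\notin\Sigma}\Big(\frac{c_1\pi_l^2}\eta-c_2\pi_l\Big)\geq c_0-\frac{Nc_2^2}{4c_1}\eta.
\end{equation*}
This is positive for small $\eta$.

\emph{Step 6: proportional damping.} Now all $\gamma_k$ equal some $\gamma$. Let $w$ be the Perron vector of $C$. Then
\begin{equation*}
H_m=\gamma\big[\rho-1+(m-1)\rho\,\pi^\intercal\tilde P\pi\big],
\end{equation*}
where $\tilde P_{lk}=\tilde C_{lk}w_k/(\rho w_l)$ is a stochastic matrix with its diagonal halved. Let $\pi_1$ be the largest entry of $\pi$. Then $(\tilde P\pi)_l\leq\pi_1$ for all $l$, and $(\tilde P\pi)_1\leq\max\{1-\pi_1,\pi_1/2\}$. It follows that
\begin{equation*}
\pi^\intercal\tilde P\pi\leq\max\{2\pi_1(1-\pi_1),\ \pi_1-\pi_1^2/2\}\leq\tfrac12.
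\end{equation*}
For $m\leq1$, this gives $H_m\geq\gamma[\rho(1+m)/2-1]$, which is positive when $\rho>4/(q+2)$.
\end{proof}

\begin{proof}
(of Theorem 2). Put $g_i=\varepsilon\beta_i/M_i$ and $v=M^{1/2}\omega$, and let
\begin{equation*}
p_i=-M_i^{-1/2}\big((L\theta)_i+\varepsilon\beta_i\omega_i\big).
\end{equation*}
Then $dv_i=p_i(dt+\sqrt\varepsilon\sigma_i\,dW_i)$ and $dp_i=-(Kv)_i\,dt-g_i\,dv_i$. We use $\hat z=(K^{1/2}v,p)$ as the state. Its generator is
\begin{equation*}
\A=\A_0-\sum_ig_ip_i\partial_{p_i}+\sum_ig_ir_ip_i^2(n_i\cdot\nabla)^2,
\end{equation*}
where $n_i=(K^{1/2}e_i,-g_ie_i)/\sqrt{K_{ii}}$. The operator $\A_0$ generates the flow $\dot v=p$, $\dot p=-Kv$, which preserves $|\hat z|$.

We compute on the sphere $|\hat z|=1$, with $\zeta\leq1$. Let $y_i=(Kv)_i/\sqrt{K_{ii}}$ and $s_i=(1+k_i)/2$, so that $\vartheta_i=s_i/(3+s_i)$. The Cauchy--Schwarz inequality gives $y_i^2\leq v^\intercal Kv=1-|p|^2$. The largest eigenvalue of the quadratic form $p_i(Kp)_i$ is $(K_{ii}+|Ke_i|)/2=s_iK_{ii}$. Therefore
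\begin{equation}\label{virial}
\begin{aligned}
&(3+s_i)p_i^2y_i^2+K_{ii}^{-1/2}\A_0(p_i^3y_i)\\
&\qquad=p_i^2\big(s_iy_i^2+p_i(Kp)_i/K_{ii}\big)\leq s_ip_i^2.
\end{aligned}
\end{equation}
For an exponent $a$ with $a(a-2)\geq0$, define $U=|\hat z|^ae^\phi$, where
\begin{equation*}
\phi=\sum_ib_i\frac{p_i^3y_i}{|\hat z|^4},\qquad
b_i=\frac{a(a-2)g_ir_i}{(3+s_i)\sqrt{K_{ii}}}.
\end{equation*}
In both parts of the theorem $r_i\leq R$, so $b_i=O(\zeta)$. The constants in $O(\zeta)$ depend only on $a$ and $R$.

On unit vectors, the four-linear form $\sum_ib_ip_ip_i'p_i''y_i'''$ is bounded by $\max_ib_i$. Hence $\phi$, $\nabla\phi$ and the operator norm of $\nabla^2\phi$ are $O(\zeta)$, uniformly in $N$. The damping term satisfies
\begin{equation*}
\sum_ig_ip_i\partial_{p_i}\phi=\sum_ig_ip_i^2(3b_ip_iy_i-4\phi),
\end{equation*}
and each parenthesis is $O(\zeta)$. Also,
\begin{equation*}
(n_i\cdot\nabla)^2|\hat z|^a=a+a(a-2)y_i^2+O(\zeta).
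\end{equation*}
Combining these estimates with \eqref{virial} gives
\begin{equation*}
\frac{\A U}U\leq\sum_ig_ip_i^2\Big[a\big(r_i(1+(a-2)\vartheta_i)-1\big)+O(\zeta)\Big].
\end{equation*}
Take $a=q$ in part 1 and $a=-\kappa/(2R)$ in part 2. Every bracket is then at most $-|a|\kappa/2+O(\zeta)$, which is negative for $\zeta\leq\zeta_0(q,R,\kappa)$.

From now on the grid is fixed, and constants may depend on it. We have $\A U/U\leq-c|p|^2$ on the sphere. Let $U_\eta=U\exp(\eta\,p^\intercal v/|\hat z|^2)$ with $0<\eta\leq1$. On the sphere $\A_0(p^\intercal v)=2|p|^2-1$, and the coefficients of $\A-\A_0$ are $O(|p|)$. Hence
\begin{equation*}
\A U_\eta/U_\eta\leq-c|p|^2+\eta(c'|p|-1)\leq-\eta/2
\end{equation*}
for small $\eta$. The last paragraph of the proof of Lemma 1 now gives both conclusions.
\end{proof}

\begin{proof}
(of Theorem 3). \emph{Step 1: a family of grids.} Choose distinct $\nu_k>0$ and weights $\mu_k>0$ with sum one. Let $\Omega=\diag\{\nu_k^2\}$ and $w=(\sqrt{\mu_k})_k$. Orthonormalize $w,\Omega w,\ldots,\Omega^{N-1}w$ and alternate the signs of the resulting vectors. In this basis, $\Omega$ becomes a tridiagonal matrix $K$ with negative entries next to the diagonal, and $u_{1k}^2=\mu_k$.

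The lowest eigenvector $\varphi$ of $K$ is positive. Set $M_i=\varphi_i^2$ and $L=M^{1/2}KM^{1/2}$. This matrix has nonpositive off-diagonal entries and positive row sums. It is therefore the grounded Laplacian of a path of generators, each also tied to bus $0$. Let $\beta_1=M_1$ and $\sigma_1^2=2$, and let all other $\beta_i$ and $\sigma_i$ vanish. By \eqref{C},
\begin{equation*}
\gamma_k=\mu_k,\qquad C_{kl}=\nu_k\nu_l\sqrt{\mu_k\mu_l}.
\end{equation*}
Assumption 1 holds whenever the chosen frequencies are non-resonant. In the switching model, any positive value of $\sigma_i^2$ is realized by a two-state chain. The inequalities below are strict, so they persist if small damping and noise are added at the other buses.

\emph{Step 2: the endpoint $1$.} Fix a positive $\rho\neq1$. Choose non-resonant frequencies, scaled so that the weights $\mu_k=\rho/(N\nu_k^2)$ sum to one. Then $C=(\rho/N)\mathbf{1}\mathbf{1}^\intercal$. With the weight vector $\mathbf{1}$, each bracket in \eqref{H} differs from $\rho-1$ by at most $\rho|m-1|/N$. For large $N$, the grid is therefore $q$-stable if $\rho<1$ and $q$-unstable if $\rho>1$.

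\emph{Step 3: one machine.} For $N=1$, we have $H_m=\gamma_1[\rho(1+m)/2-1]$. This proves the sharpness of $h(q)$ for $q>2$. It also proves the sharpness of $4/(q+2)$ under proportional damping, where for $q=0$ we take $m>0$ small.

\emph{Step 4: two machines.} Let $0<q<2$, and put $m=q/2$, $s=\sqrt m$ and $\alpha=(1+m)/2$. Choose
\begin{equation*}
b=\frac{1-s}{1+s},\qquad 0<a<\frac2{1+s},\qquad d=\sqrt{ab}.
\end{equation*}
By \eqref{square}, condition \eqref{two} holds, and $a+b$ can be made arbitrarily close to $h(q)$.

In Step 1, take $N=2$, $\mu_1/\mu_2=\ell$, $\nu_1^2=a/\mu_1$ and $\nu_2^2=b/\mu_2$. Then $C_{11}=a$, $C_{22}=b$, $C_{12}=d$ and $\rho=a+b$. For small $\ell$ we have $\nu_1>3\nu_2$, so the frequencies are non-resonant. In the variables $x=x_1$ and $y=\ell x_2$, we have $\Abar=\gamma_2(\B_0+\ell\B_1)$, where
\begin{align*}
\B_0&=d\,y(\partial_x+x\partial_x^2)-(1-b)y\partial_y+\tfrac b2y^2\partial_y^2,\\
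\B_1&=d\,x(\partial_y+y\partial_y^2)-(1-a)x\partial_x+\tfrac a2x^2\partial_x^2.
\end{align*}
We construct a function of degree $m$ to which Lemma 1 applies. By homogeneity, it suffices to work on the segment $x+y=1$.

By \eqref{two}, we can choose $\lambda$ with $md/(1-b)<\lambda<(1-\alpha a)/d$. As $y\to0$, the function $f_0=(x+\lambda y)^m$ satisfies
\begin{equation}\label{edge}
\begin{aligned}
y^{-1}\B_0f_0&\to m\big(md-(1-b)\lambda\big)<0,\\
\B_1f_0&\to m(d\lambda+\alpha a-1)<0.
\end{aligned}
\end{equation}
To control the rest of the segment, choose $p\in(1,2)$ with $c_0=1-b-b(p-1)/2>0$. Let
\begin{equation*}
g=y^p(\kappa x+y)^{m-p},\qquad\kappa>0.
\end{equation*}
The local exponent $n=y\partial_yg/g$ lies in $[m,p]$ and is nonincreasing in $y$. So $y^2\partial_y^2g\leq n(p-1)g$, and the last two terms of $\B_0g$ add up to at most $-mc_0g$. Both $\partial_xg$ and $x\partial_x^2g$ are $O(\kappa)\,g/(\kappa x+y)$, so the first term is $O(\kappa)g$. For small $\kappa$, we conclude that $\B_0g\leq-mc_0g/2$.

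Let $f=f_0+\Lambda g$. By \eqref{edge}, $\B_0f_0<0$ for small $y>0$, and elsewhere $g$ is bounded away from zero. Hence, for large $\Lambda$, we have $\B_0f<0$ whenever $y>0$, while $\B_0f=0$ at $y=0$. Since $p>1$, the function $\B_1g$ is continuous on the segment and vanishes at $y=0$. Thus $\B_1f$ is bounded, and it is negative near $y=0$. It follows that $(\B_0+\ell\B_1)f<0$ on the whole segment for small $\ell$.

Finally, fix such an $\ell$ and replace the factor $y^p$ in $g$ by $(y+\eta x)^p$. This makes $f$ smooth. As $\eta\to0$, the first derivatives of $f$ and the expressions $\partial_x^2f$ and $y\partial_y^2f$ converge uniformly on the segment, again because $p>1$. So $\Abar f<0$ persists for small $\eta$.

By Lemma 1, the grid is $q$-stable and also $0$-stable for all small $\varepsilon$. This proves the sharpness of $h(q)$ for $0<q<2$. Since $h(q)\to3$ as $q\to0$, the same grids prove it for $q=0$.
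\end{proof}

\end{document}
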